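\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{Im}}

\title{Sharp Attack Thresholds for Defense Filters\\ with More Attack Channels than Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defense filter protects the learning of a partially observed linear system by confining attacks to $e$ channels. Existing guarantees for such filters require $e$ to be at most the number $r$ of sensors, and they do not say what fails beyond that point. In this paper, we determine the price of leaving more channels open. Attacks of arbitrary size occur with probability $p$ at each time. For almost every system of order $n$ and almost every filter, with $r$ dividing both $e$ and $n>e$, we prove that identification is possible if and only if $p<r/(r+e)$. The threshold does not depend on the order. Below it, an estimator that knows none of the system matrices recovers all Markov parameters exactly in finite time. Without genericity or divisibility, the sharp worst-case threshold is $1/(\kappa+2)$, where $\kappa$ is the rank deficiency of the map from attacks to outputs. These guarantees go beyond what sparsity of the attacks can give. They rest on a Kraft inequality for attackers who cannot foresee their own attack times.
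\end{abstract}

\section{Introduction}

Securing a component of a cyber-physical system is costly, so a designer needs to know how many components can be left exposed. When the dynamics are known, the limits of attack detection and state estimation are well understood \citep{pasqualetti,fawzi}. For unknown dynamics, \citet{kim2026} proposed a \emph{defense filter}, which restricts attacks to $e$ fixed channels while the system is learned from $r$ outputs. We study the design question behind that proposal: given the filter, how frequent can attacks be before learning becomes impossible?

Least squares learns the Markov parameters under independent zero-mean noise \citep{oymak}, and nonsmooth estimators recover fully observed systems exactly under sparse attacks \citep{yalcin}. With partial observations and no filter, \citet{kim2025a} obtained exact recovery when $A^{2k-1}=0$ and the attack probability satisfies $p<1/(4k-2)$. For a system with contraction factor $\rho$, \citet{kim2025b} obtained error $\mathcal O(\rho^s)$ when $p<1/(2s)$.

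With a filter, \citet{kim2026} allow every $p<1/2$. They estimate a linear image of the Markov parameters with error of order $(\rho/(1-p))^s$, where $s$ is the depth of a subspace separability condition. They also assume $\rank(CE)=e$, which forces $e\le r$. To our knowledge, neither consistent identification of general systems nor a matching impossibility result has been established for filters with $e>r$.

Our contributions are the following.
\begin{itemize}
\item For generic systems and filters with $r\mid e$, $r\mid n$ and $e<n$, identification is possible \emph{if and only if}
\[
p<\frac{r}{r+e}.
\]
For all other dimensions $r\le e<n$, we locate the reciprocal of the threshold in an interval of length at most two.
\item Every system and filter can be identified when $p<1/(\kappa+2)$, where $\kappa$ is the rank deficiency of the attack-to-output transfer matrix. This is sharp for each $\kappa$. For observable systems and filters of full column rank, all $p<1/2$ are tolerated exactly when $\kappa=0$.
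\item In both cases recovery is exact after finitely many samples. It needs no stability, no separability, no bound on the attacks and no knowledge of $C$ or $E$.
\end{itemize}

A count of unknowns suggests a smaller threshold. Two competing explanations of the data have $2pe$ free attack values per step against $r$ measurements, which leads to the condition $p<r/(2e)$. For $r=1$ we show that this barrier is real if the attacker knows its attack times in advance. The true threshold is larger, by a factor approaching two, because the attacker must act without that knowledge.

The main new tool is a Kraft inequality (Lemma~\ref{lem:kraft}) that measures the cost of this restriction. When the attack channels are pure delays, it is closely related to the comparison of spaced and contiguous seeds by \citet{keich}. We pass from one sensor to many with the division algebra of generic matrices \citep{amitsur}, following the way \citet{derksen} use it for ranks of block matrices. The estimator follows the fit-and-validate principle of \citet{fischler}, and our treatment of random inputs is a dimension count in the spirit of \citet{sontag}. Causal adversaries are also studied in coding theory \citep{li}.

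\textbf{Notation.} The variable $z$ is the unit delay. For a formal power series $f$ with scalar or matrix coefficients, $\ord f$ is the least exponent with a nonzero coefficient. $\DD[[z]]$ denotes the power series over a ring $\DD$. For a binary word $\xi$, $|\xi|$ is its number of ones. The standard basis vectors are $\mathsf e_1,\mathsf e_2,\dots$. A tuple of real matrices is \emph{generic} if its entries are algebraically independent over $\mathbb Q$. Lebesgue-almost every tuple is generic.

\textbf{Outline.} Section~\ref{sec:form} sets up the model and the estimator. Section~\ref{sec:main} proves the recovery guarantee, the converse and the thresholds. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. The remaining proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t,\qquad t=0,1,\dots,
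\end{equation}
with state $x_t\in\R^n$, input $u_t\in\R^m$, output $y_t\in\R^r$ and attack $w_t\in\R^e$. The matrix $E$ is the defense filter. Put
\[
G(z)=D+zC(I-zA)^{-1}B,\qquad W(z)=zC(I-zA)^{-1}E.
\]
The coefficients $D,CB,CAB,\dots$ of $G$ are the Markov parameters. They determine a minimal realization up to similarity, so the goal is to recover $G$. The \emph{rank deficiency} of the filter is
\[
\kappa=e-\rank_{\R(z)}W\ \le\ e-\rank(CE).
\]
The case $\kappa=0$ is left invertibility of $(A,E,C)$.

\begin{assumption}[Causal probabilistic attack]\label{as:attack}
Let $\omega$ collect $x_0$ and the random seeds of the learner and the attacker. The variables $\xi_0,\xi_1,\dots$ are independent Bernoulli$(p)$ and independent of $\omega$. Each $w_t$ is a measurable function of $(\omega,\xi_0,\dots,\xi_t)$ that vanishes when $\xi_t=0$.
\end{assumption}

This is the attack model of \citet{kim2026}, with no bound on magnitudes and with more information given to the attacker. If the inputs are open loop, the attacker may know all of them in advance. Only the future attack times are hidden from it.

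\begin{definition}[Threshold]
Fix $(A,C,E)$. Identification is \emph{possible at rate $p$} if some learner has estimates converging in probability to each Markov parameter, for all $B,D,x_0$ and all attackers obeying Assumption~\ref{as:attack}. The learner may know $A,C,E,p$ and may choose its inputs adaptively. The \emph{threshold} $p^*$ is the supremum of these rates.
\end{definition}

An attacker can discard attack times at random, so the possible rates form an interval. Our impossibility results hold for every learner allowed by this definition. Our estimator needs only the following.

\begin{assumption}[Inputs and order]\label{as:input}
The inputs are open loop and independent, and each has a density on $\R^m$. An integer $k\ge n$ is known.
\end{assumption}

Consider the autoregressive model
\begin{equation}\label{eq:arx}
y_t=\sum_{i=1}^kP_iy_{t-i}+\sum_{i=0}^kQ_iu_{t-i},\qquad \theta=(P_1,\dots,P_k,Q_0,\dots,Q_k).
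\end{equation}
Its transfer matrix is $G_\theta=P^{-1}Q$, where $P=I-\sum_iP_iz^i$ and $Q=\sum_iQ_iz^i$. Let
\[
\Gamma=r^2k+rm(k+1)+(r+4)k .
\]
Given a test length $L$, the \emph{fit-and-validate estimator} cuts a trajectory of length $T$ into disjoint blocks of length $k+\Gamma+L$ and proceeds as follows.
\begin{enumerate}
\item In each block, use the first $k$ times only as lags. Fit \eqref{eq:arx} on the next $\Gamma$ times by minimum-norm least squares.
\item Accept the fitted $\theta$ if \eqref{eq:arx} holds at each of the last $L$ times, which form the \emph{test segment}.
\item Let $\hat G$ be the entrywise median of the accepted $G_\theta$, coefficient by coefficient. If none is accepted, set $\hat G=0$.
\end{enumerate}

The performance of this estimator depends on how many attack channels must be faced at once. We count them after filtering the outputs, and we allow a ``scalar'' to be a matrix from a division ring.

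\begin{definition}[Width]\label{def:width}
A \emph{probe of width $h\ge1$} is a matrix $N\in\R[[z]]^{b\times r}$, together with a division subring $\DD\subseteq\R^{b\times b}$ containing $I_b$, such that
\begin{equation}\label{eq:probe}
NW=[V_1\ \cdots\ V_h]\,F
\end{equation}
for some $V_1,\dots,V_h\in\DD[[z]]$ and a constant matrix $F\in\R^{hb\times e}$. The triple $(A,C,E)$ has \emph{width at most $h$} if there is a finite family of such probes with the following property: every nonzero $f\in\R[[z]]^r$ satisfies $\ord(Nf)\le\ord f+n$ for some $N$ in the family.
\end{definition}

Probes appear only in the analysis. The next lemma supplies them.

\begin{lemma}\label{lem:width}
(a) Every triple $(A,C,E)$ has width at most $\kappa+1$.

(b) A generic triple has width at most $\lceil(e+j)/r\rceil$, where $j=r\lceil n/r\rceil-n$.
\end{lemma}

\section{Theoretical Analysis and Main Results}\label{sec:main}

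We first bound the chance that an attacker can imitate a wrong model throughout a test segment. This gives exact recovery below $1/(h+1)$. We then construct indistinguishable systems at that rate and combine the two results.

\subsection{Preliminary Bounds on Causal Imitation}

Let $\DD$ be a division ring and let $\mathcal V\subseteq\DD[[z]]$ be a right $\DD$-subspace, thought of as the set of responses to a single attack. Let $\mathcal T\subseteq\{0,1\}^L$ be a nonempty set of attack patterns. Call a polynomial $g\in\DD[z]$ of degree less than $L$ \emph{causally reproducible on $\mathcal T$} if one can assign $v_\alpha\in\mathcal V$ to each prefix $\alpha$ ending in $1$ so that
\begin{equation}\label{eq:tree}
g\equiv\sum_{t:\,\xi_t=1}z^t\,v_{\xi_0\cdots\xi_t}\pmod{z^L}\qquad\text{for every }\xi\in\mathcal T .
\end{equation}
Patterns with a common prefix must use the same attacks on that prefix. The causally reproducible polynomials form a right subspace $\mathcal X(\mathcal T)$ of $\DD^L$.

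\begin{lemma}[Kraft inequality]\label{lem:kraft}
Let $h\ge1$ be an integer with $\dim\mathcal V\le h$, and let $c=L-\dim\mathcal X(\mathcal T)$. Then
\[
\sum_{\xi\in\mathcal T}h^{-|\xi|}\le2^c,\qquad\text{and}\qquad h|\xi|\ge L-c\quad\text{for all }\xi\in\mathcal T .
\]
\end{lemma}

The responses in $\mathcal V$ may have arbitrary delays and infinite tails, and the bound does not depend on them. This is why the order of the system does not enter the threshold.

The next lemma will show that $c$ is bounded when the target $g$ is generated by a wrong model from random inputs.

\begin{lemma}\label{lem:null}
Let $M(\vartheta)$ be a real matrix and $f(\vartheta)$ a real vector, both polynomial in $\vartheta\in\R^d$. For almost every $u$, no $\vartheta$ satisfies both $M(\vartheta)u=f(\vartheta)$ and $\rank M(\vartheta)>d$.
\end{lemma}

Together, the two lemmas describe a single block.

\begin{lemma}\label{lem:block}
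Suppose that Assumptions~\ref{as:attack} and~\ref{as:input} hold, that $(A,C,E)$ has width at most $h$, that $L\ge\Gamma$, and that $\gamma:=hp/(1-p)\le1$. Almost surely, every block has the following properties.

(a) If $\xi_t=0$ throughout the block, then its $\theta$ is accepted and $G_\theta=G$.

(b) Condition on $\omega$ and on all $\xi_t$ before the test segment, which determine $\theta$. If $G_\theta\ne G$, then $\theta$ is accepted with conditional probability at most
\[
2^\Gamma\,\gamma^{(L-\Gamma)/h}\,(1-p)^L .
\]
\end{lemma}

Thus, when $\gamma<1$, a long successful imitation is exponentially rarer than an equally long absence of attacks.

\subsection{Finite-Sample Exact Recovery and Its Converse}

\begin{theorem}[Exact recovery]\label{thm:upper}
Suppose that Assumptions~\ref{as:attack} and~\ref{as:input} hold, that $(A,C,E)$ has width at most $h$, and that $p<1/(h+1)$. Let $\gamma=hp/(1-p)<1$ and $L\ge4h\Gamma/(1-\gamma)$. Then
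\begin{equation}\label{eq:error}
\mathbb P(\hat G\ne G)\le2\exp\Big(-\frac{(1-p)^{k+\Gamma+L}}{12}\Big\lfloor\frac{T}{k+\Gamma+L}\Big\rfloor\Big).
\end{equation}
In particular, for the smallest such $L$ and $\delta\in(0,1)$, a trajectory of length
\[
T=h\exp\big(\mathcal O(\Gamma/(1-\gamma))\big)\log(2/\delta)
\]
suffices for $\hat G=G$ to hold with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $J$ be the number of blocks and let $\pi=(1-p)^{k+\Gamma+L}$. By Lemma~\ref{lem:block}(a), the number of correct accepted models is at least a Binomial$(J,\pi)$ variable.

We have $(L-\Gamma)/h\ge3\Gamma/(1-\gamma)$ and $\gamma^{1/(1-\gamma)}\le1/2$. The bound in Lemma~\ref{lem:block}(b) is therefore at most
\[
2^{-2\Gamma}(1-p)^L\le2^{k-\Gamma}\pi\le\pi/4,
\]
where we used $1-p\ge1/2$ and $\Gamma\ge k+2$. This holds conditionally on all earlier blocks. Hence the number of wrong accepted models is stochastically dominated by a Binomial$(J,\pi/4)$ variable.

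By Chernoff's bounds, the first count exceeds $J\pi/2$ and the second is below $J\pi/2$, except with probability at most $\exp(-J\pi/8)+\exp(-J\pi/12)$. On that event a strict majority of the accepted transfer matrices equal $G$, so $\hat G=G$. This proves \eqref{eq:error}. The last claim follows from $(1-p)^{-1}=1+\gamma/h\le\exp(1/h)$.
\end{proof}

\begin{remark}[Unknown rate and width]
The choice $L=\lfloor\frac12\log_2T\rfloor$ makes \eqref{eq:error} summable in $T$. Then $\hat G=G$ for all large $T$ almost surely, with no knowledge of $p$ or $h$.
\end{remark}

For the converse, let $O_h$ be the matrix obtained by stacking $C,CA,\dots,CA^{h-1}$.

\begin{theorem}[Indistinguishability]\label{thm:lower}
Let $h\ge1$. Suppose that $(A,C)$ is observable, $\ker O_h\ne\{0\}$, and $\im E+\ker O_h=\R^n$. Let $p\ge1/(h+1)$. For every $B^0$ and $D$ there is a matrix $B^1$, arbitrarily close to $B^0$, with the following properties. The two systems have different Markov parameters, and they admit attackers under which $(u_t,y_t)_{t\ge0}$ has the same law for every adaptive choice of inputs. These attackers obey Assumption~\ref{as:attack} and use only past inputs and private randomness.
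\end{theorem}

\begin{proof}
We may assume $p=1/(h+1)$. Take a small nonzero $v\in\ker O_h$ and put $B^1=B^0+v\mathsf e_1^T$. By observability, the Markov parameters differ. The hypothesis on $E$ gives a matrix $K$ with $O_h(A+EK)=0$.

\emph{Step 1: repairs.} Run the two systems from the same initial state with the same inputs. The difference $\zeta_t=x_t^1-x_t^0$ obeys
\begin{equation}\label{eq:diff}
\zeta_{t+1}=A\zeta_t+v\mathsf e_1^Tu_t+E(w_t^1-w_t^0),\qquad\zeta_0=0 .
\end{equation}
A \emph{repair} by system $0$ is the choice $(w^0_t,w^1_t)=(-K\zeta_t,0)$. A repair by system $1$ is the choice $(0,K\zeta_t)$. At all other times both attacks vanish.

A repair at time $t$ gives $\zeta_{t+1}\in\ker O_h$. Since $A\ker O_i\subseteq\ker O_{i-1}$ and $v\in\ker O_h$, we then have $\zeta_{t+i}\in\ker O_{h-i+1}\subseteq\ker C$ for $1\le i\le h$, up to and including the time of the next repair. Regard time $-1$ as a repair. The two outputs agree forever if consecutive repairs are at most $h$ steps apart.

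\emph{Step 2: a random schedule.} A \emph{spell} starts with a repair and a timer that is uniform on $\{1,\dots,h\}$. At each later time a Bernoulli$(p)$ coin is tossed. On a $1$, a repair is made and the timer is reset to $h$. On a $0$, the timer decreases by one. When the timer reaches zero the spell ends, and the next spell starts at that same time. Spells are independent and alternate between the two systems, beginning with system $1$ at time $-1$. Each system makes the repairs of its own spells. Consecutive repairs are at most $h$ steps apart.

Suppose the timer is uniform on $\{1,\dots,h\}$. After one toss it equals $h$ with probability $p$, and it equals each of $0,\dots,h-1$ with probability $(1-p)/h=p$. So the spell ends with probability $p$, and otherwise the timer is again uniform. The length of a spell is therefore geometric on $\{1,2,\dots\}$ with parameter $p$. This is also the law of the waiting time for the next attack.

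\emph{Step 3: each attacker generates the schedule alone.} During its own spells, the attacker of either system uses its variables $\xi_t$ as the coins. When a spell of the other system starts at time $\tau$, it does nothing until the first $t>\tau$ with $\xi_t=1$. It then privately samples the other system's spell from the conditional law of a spell given length $t-\tau$. It now knows the schedule before $t$, computes $\zeta_t$ from \eqref{eq:diff}, and starts its own spell with a repair at time $t$.

This attacker acts only when $\xi_t=1$ and is causal. By Step 2, each sampled spell has the unconditional law of a spell and is independent of the earlier ones. The schedule thus has the same law under both systems, and it is independent of the learner's seed. For a fixed schedule and seed, Step 1 and induction on $t$ show that both systems produce the same inputs and outputs.
\end{proof}

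\subsection{Sharp Thresholds and the Role of Causality}

One more construction is needed to characterize the filters that tolerate all $p<1/2$.

\begin{lemma}\label{lem:half}
If $(A,C)$ is observable, $\rank E=e$ and $\kappa\ge1$, then $p^*<1/2$.
\end{lemma}

We can now state the main result.

\begin{theorem}[Thresholds]\label{thm:main}
(a) Let $(A,C,E)$ be generic, with $r\le e<n$. If $r$ divides $e$ and $n$, then identification is possible if and only if
\[
p<\frac{r}{r+e}.
\]
Without divisibility, and with $j=r\lceil n/r\rceil-n$,
\begin{equation}\label{eq:sandwich}
\lfloor e/r\rfloor+1\ \le\ 1/p^*\ \le\ \lceil(e+j)/r\rceil+1 .
\end{equation}

(b) For every $(A,C,E)$, identification is possible when $p<1/(\kappa+2)$. For all integers $0\le\kappa<e$, there is a triple with these values of $\kappa$ and $e$ for which it is impossible at $p=1/(\kappa+2)$.

(c) If $(A,C)$ is observable and $\rank E=e\ge1$, then $p^*\le1/2$, with equality if and only if $\kappa=0$.

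All the positive statements are attained by the fit-and-validate estimator, with exact recovery.
\end{theorem}

\begin{proof}
(a) Lemma~\ref{lem:width}(b) and Theorem~\ref{thm:upper} give exact recovery when $1/p>\lceil(e+j)/r\rceil+1$. For the converse, let $h=\lfloor e/r\rfloor$ and consider
\begin{equation}\label{eq:shift}
A=\begin{bmatrix}0&I_{n-r}\\0&0\end{bmatrix},\qquad C=[I_r\ \ 0],\qquad E=\begin{bmatrix}I_e\\0\end{bmatrix}.
\end{equation}
Here $\rank O_n=n$ and $\rank(O_hE)=hr$. The corresponding minors are nonzero polynomials with integer coefficients, so both rank conditions hold for every generic triple. The second gives $\im E+\ker O_h=\R^n$. Also $\ker O_h\ne\{0\}$, because $hr\le e<n$. Theorem~\ref{thm:lower} rules out every $p\ge1/(h+1)$. This proves \eqref{eq:sandwich}. In the divisible case $j=0$ and both bounds equal $(r+e)/r$.

(b) The first claim follows from Lemma~\ref{lem:width}(a) and Theorem~\ref{thm:upper}. For the second, put $h=\kappa+1$ and take \eqref{eq:shift} with one output, $h$ channels and order $h+1$. Form its direct sum with $e-h$ copies of the scalar triple $(0,1,1)$. The result has $e$ channels and $\rank W=e-\kappa$, and it satisfies the hypotheses of Theorem~\ref{thm:lower}.

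(c) The hypotheses give $W\ne0$. Choose a constant matrix $K$ with $WK\ne0$ and put $B^1=B^0+EK$. At $p=1/2$, the attacks $w_t^0=\xi_tKu_t$ and $w^1_t=-\xi_tKu_t$ make both systems apply $B^0$ or $B^1$ according to fair coins. Hence $p^*\le1/2$. The equality case follows from (b) and Lemma~\ref{lem:half}.
\end{proof}

\begin{remark}[Bounded attacks]
The attacks in Theorem~\ref{thm:lower} can grow with time. For \eqref{eq:shift} with $e=hr$, however, both $A$ and $A+EK$ are strictly upper triangular, so they are contractions in a common weighted norm. Since $K=-(O_hE)^{-1}O_hA$ is continuous in the triple, this persists on an open neighborhood. There the system is stable, and \eqref{eq:diff} gives $\sup_t\|w_t\|=\mathcal O(\|v\|\sup_t\|u_t\|)$. Under bounded inputs, therefore, assuming stability and bounded attacks does not raise the threshold on this open set.
\end{remark}

For a single output, Theorem~\ref{thm:main}(b) gives exact recovery for every filter when $p<1/(e+1)$. The next result shows that no argument based only on the set of attack times can reach this rate.

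\begin{proposition}\label{prop:clair}
Let $r=m=1$, $e\ge2$ and $1/(2e)<p<1$. There is a triple $(A,C,E)$, and there are two input matrices giving different Markov parameters, with the following property. If $x_0$ and the attacks may depend on the whole sequence $(\xi_t)$, then for every horizon and every open-loop input the data of the two systems can be given the same law.
\end{proposition}

\section{Numerical Examples}\label{sec:ex}

The values below follow from the theorems. No simulations are involved.

\emph{Example 1.} Let $y_t=bu_{t-3}+w_{t-1,1}+w_{t-2,2}$ with $b$ unknown. This is \eqref{eq:shift} with $r=1$, $e=2$ and $n=3$. The proof of Theorem~\ref{thm:main}(b) gives $p^*=1/3$. At $p=0.3$, an attacker can make a fraction $1-0.7^2=0.51$ of the outputs agree exactly with one false gain $b'$. The median of the ratios $y_t/u_{t-3}$ then converges to $b'$, whereas the fit-and-validate estimator returns $b$.

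\emph{Example 2.} The experiments of \citet{kim2026} use $n=100$ and $r=10$, with one attack channel and $p\in\{0.1,0.3\}$. For generic matrices with these values of $n$ and $r$, the thresholds are as follows.
\[
\begin{array}{c|cccccc}
e&1\text{ to }10&20&30&50&80&90\\\hline
p^*&1/2&1/3&1/4&1/6&1/9&1/10
\end{array}
\]
At $p=0.3$ the system remains identifiable with $20$ open channels, but not with $30$. At $p=0.1$ it remains identifiable with $80$, but not with $90$.

\section{Conclusion}\label{sec:con}

We determined how the tolerable attack probability depends on the size of a defense filter. The threshold is $r/(r+e)$ for generic systems with divisible dimensions, and it is $1/(\kappa+2)$ in the worst case over filters of rank deficiency $\kappa$. Neither depends on the order of the system.

Three questions remain open. First, for non-divisible dimensions we have only the bounds \eqref{eq:sandwich}, and not the exact generic threshold. Second, the estimator uses polynomially many arithmetic operations in the length of the data, but our sample bound is exponential in $\Gamma$. We do not know whether polynomially many samples suffice up to the threshold. Third, the model, like that of \citet{kim2026}, has no noise between attacks, and the validation step uses this.

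\appendix
\section{Proofs in Section~\ref{sec:form}}

\subsection{Proof of Lemma~\ref{lem:width}}

(a) Choose a set $\mathcal I$ of rows and a set $\mathcal J$ of columns of $W$, each of size $e-\kappa$, whose minor $\mu(z)$ is nonzero. An empty minor equals $1$. By the Schur complement formula,
\[
\det(I-zA)\,\mu(z)=\det\begin{bmatrix}I-zA&-zE_{\mathcal J}\\C_{\mathcal I}&0\end{bmatrix}.
\]
Only $n$ rows on the right involve $z$, so this polynomial has degree at most $n$. Hence $\ord\mu\le n$.

Let $\bar W$ be the $r\times r$ matrix formed by the columns $W_{\mathcal J}$ followed by the vectors $\mathsf e_i$ with $i\notin\mathcal I$. Then $\det\bar W=\pm\mu$, so $\bar N=z^n\bar W^{-1}$ has power series entries. Since $\bar NW_{\mathcal J}=z^n[I\ \ 0]^T$, each row of $\bar NW$ has at most $\kappa+1$ nonzero entries. Each row of $\bar N$ is therefore a probe of width $\kappa+1$, with $\DD=\R$ and with $F$ selecting those entries. Finally, $\bar W\bar Nf=z^nf$ gives $\ord(\bar Nf)\le\ord f+n$.

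(b) We use the following theorem of \citet{amitsur}; see also \citet[Theorem~2.5]{derksen}. The $\mathbb Q$-algebra generated by $r\times r$ matrices whose entries are independent indeterminates is contained in a division subring of the $r\times r$ matrices over the field of rational functions in those indeterminates. Consequently, any generic tuple of real $r\times r$ matrices lies in a division subring $\DD\subseteq\R^{r\times r}$ containing $I_r$.

Suppose first that $r\mid n$ and $e=hr$. Cut $A,C,E$ into $r\times r$ blocks and let $\DD$ contain them. Every block of every $CA^iE$ lies in $\DD$. Thus $W=[V_1\ \cdots\ V_h]$ with $V_i\in\DD[[z]]$, and the single probe $N=I_r$ suffices.

In general, put $n'=n+j$, $h=\lceil(e+j)/r\rceil$ and $e'=hr$. Define a triple of order $n'$ with $e'$ channels by
\[
A'=X\begin{bmatrix}A&A_1\\0&A_2\end{bmatrix}X^{-1},\qquad C'=[C\ \ C_1]X^{-1},\qquad E'=X\begin{bmatrix}E&E_1\\0&E_2\end{bmatrix}Y^{-1},
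\]
where the auxiliary matrices are chosen so that all the matrices on the right are jointly generic. The new attack transfer matrix satisfies $W=W'F$ with $F=Y[I_e\ \ 0]^T$. By the first case, it suffices to show that $(A',C',E')$ is generic.

The displayed formulas define a rational map with rational coefficients. Its image contains every triple in which $A'$ has distinct real eigenvalues. Indeed, let $X$ diagonalize $A'$. The last $j$ rows of $X^{-1}E'$ have a kernel of dimension at least $e'-j\ge e$, and we can take an invertible $Y$ whose first $e$ columns lie in that kernel. So the image has nonempty interior. If a polynomial over $\mathbb Q$ vanishes at the image of a generic point, then its composition with the map is identically zero. The polynomial then vanishes on an open set, and so it is zero. \qed

\section{Proofs in Section~\ref{sec:main}}

\subsection{Proof of Lemma~\ref{lem:kraft}}

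For a fixed $\xi\in\mathcal T$, the right side of \eqref{eq:tree} ranges over a space of dimension at most $h|\xi|$. This proves the second claim.

\emph{Reductions.} If $\mathcal V\subseteq z^L\DD[[z]]$, then $c=L$ and the first claim is trivial. Otherwise we may take $h=\dim\mathcal V$, since decreasing $h$ increases the sum. By Gaussian elimination, the nonzero elements of $\mathcal V$ have exactly $h$ distinct orders. Write them as $S=\{d_1<\dots<d_h\}$.

We may also assume $d_1=0$. To see this, divide $\mathcal V$ by $z^{d_1}$ and replace $\mathcal T$ by its set of prefixes of length $L-d_1$. This divides $\mathcal X(\mathcal T)$ by $z^{d_1}$, lowers $c$ by $d_1$, and lowers the sum by a factor of at most $2^{d_1}$.

\emph{Residual spaces.} Choose solutions of \eqref{eq:tree} on a basis of $\mathcal X=\mathcal X(\mathcal T)$ and extend them, so that each $v_\alpha(g)$ is right-linear in $g$. For a prefix $\alpha$ of length $t$ of a word in $\mathcal T$, define the right subspace
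\[
\mathcal R_\alpha=\Big\{g-\sum_{s<t:\,\alpha_s=1}z^sv_{\alpha_0\cdots\alpha_s}(g):\ g\in\mathcal X\Big\}+z^L\DD[[z]] .
\]
By \eqref{eq:tree}, $\mathcal R_\alpha\subseteq z^t\DD[[z]]$. When $\alpha0$ or $\alpha1$ is a prefix, we have, respectively,
\begin{equation}\label{eq:update}
\mathcal R_{\alpha0}=\mathcal R_\alpha,\qquad\mathcal R_{\alpha1}+z^t\mathcal V=\mathcal R_\alpha+z^t\mathcal V .
\end{equation}

For a right subspace $\mathcal R$, let $H(\mathcal R)$ be the set of nonnegative integers that are not orders of elements of $\mathcal R$. Then
\begin{equation}\label{eq:count}
|H(\mathcal R)\cap[0,l]|=l+1-\dim(\mathcal R\bmod z^{l+1})\qquad\text{for all }l\ge0 .
\end{equation}
The set $H(\mathcal R_\alpha)$ is finite and contains $0,\dots,t-1$. Put $H_\alpha=\{s\ge0:t+s\in H(\mathcal R_\alpha)\}$. Informally, these are the future times for which the attacker has already provided.

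\emph{A potential.} With $d_{h+1}=\infty$, define
\[
\phi(s)=\frac{i+1}{i}\quad\text{for }d_i\le s<d_{i+1},\qquad\qquad\Phi(\alpha)=\prod_{s\in H_\alpha}\phi(s).
\]
The function $\phi$ is nonincreasing, with values in $[1,2]$. Set $\Phi=0$ on words that are not prefixes. The empty word has $|H_\alpha|=c$, so its potential is at most $2^c$. Every $\xi\in\mathcal T$ has $\Phi(\xi)\ge1$. By induction on the length, the lemma follows once we prove
\begin{equation}\label{eq:super}
\Phi(\alpha0)+\tfrac1h\Phi(\alpha1)\le\Phi(\alpha)
\end{equation}
for every prefix $\alpha$ of length $t<L$.

Let $I=\{i:d_i\in H_\alpha\}$ and
\[
\Pi=\prod_{s\in H_\alpha\setminus S}\phi(s),\qquad X_I=\prod_{i\in I\setminus\{1\}}\frac{i}{i-1},\qquad Y_I=\prod_{i\in I}\frac{i+1}{i}.
\]
Then $\Phi(\alpha)=\Pi Y_I$. Note that $\phi(s-1)=\phi(s)$ for $s\notin S$, and $\phi(d_i-1)=i/(i-1)$ for $i\ge2$.

\emph{No attack.} If $\alpha0$ is a prefix, then $\mathcal R_\alpha\subseteq z^{t+1}\DD[[z]]$, so $1\in I$. Moreover $H_{\alpha0}=\{s-1:s\in H_\alpha,\ s\ne0\}$. Hence $\Phi(\alpha0)=\Pi X_I$.

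\emph{Attack.} Suppose that $\alpha1$ is a prefix, and let $\mathcal U$ be the common sum in \eqref{eq:update}. It contains $\mathcal R_\alpha$ and $z^t\mathcal V$, so $H(\mathcal U)\subseteq H(\mathcal R_\alpha)\setminus(t+S)$. The dimension of $z^t\mathcal V$ modulo $z^{l+1}$ is $|(t+S)\cap[0,l]|$. Since $\mathcal U=\mathcal R_{\alpha1}+z^t\mathcal V$, formula \eqref{eq:count} gives
\begin{align*}
|H(\mathcal R_{\alpha1})\cap[0,l]|&\le|H(\mathcal U)\cap[0,l]|+|(t+S)\cap[0,l]|\\
&\le\big|\big(H(\mathcal R_\alpha)\cup(t+S)\big)\cap[0,l]\big|\qquad\text{for all }l .
\end{align*}
Both $H(\mathcal R_{\alpha1})$ and $H(\mathcal R_\alpha)\cup(t+S)$ contain $0,\dots,t$. Remove these elements and shift by $t+1$. We find that $H_{\alpha1}$ has no more elements than $H'=\{s-1:s\in H_\alpha\cup S,\ s\ne0\}$, and that its $i$th smallest element is at least the $i$th smallest element of $H'$. Since $\phi\ge1$ is nonincreasing,
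\[
\Phi(\alpha1)\le\prod_{s\in H'}\phi(s)=\Pi\prod_{i=2}^h\frac{i}{i-1}=h\Pi .
\]

\emph{Conclusion.} If $1\notin I$, then $\Phi(\alpha0)=0$, and \eqref{eq:super} follows from $Y_I\ge1$. If $1\in I$, it suffices to show that $Y_I-X_I\ge1$. This is an equality for $I=\{1\}$. Suppose it holds for $I$, and add an element $j>\max I$. Then $X_I\le\prod_{i=2}^{j-1}\frac i{i-1}=j-1$, so
\[
Y_{I\cup\{j\}}-X_{I\cup\{j\}}\ge(X_I+1)\frac{j+1}{j}-X_I\frac{j}{j-1}=1+\frac1j-\frac{X_I}{j(j-1)}\ge1 .
\]
This proves \eqref{eq:super}. \qed

\subsection{Proof of Lemma~\ref{lem:null}}

Fix $d+1$ rows and $d+1$ columns of $M$. Where the corresponding minor is nonzero, those equations express $d+1$ coordinates of $u$ as smooth functions of $\vartheta$ and the other coordinates. The resulting vectors $u$ lie in a smooth image of an open subset of $\R^{\dim u-1}$, which is a null set. There are finitely many minors. \qed

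\subsection{Proof of Lemma~\ref{lem:block}}

Given a starting time $\tau$, write $u=\sum_{t\ge0}u_{\tau+t}z^t$, and define $y$ and $w$ likewise. By \eqref{eq:sys},
\[
y=Gu+Ww+C(I-zA)^{-1}x_\tau .
\]
The model \eqref{eq:arx} holds at times $\tau,\dots,\tau+l-1$ if and only if $Py\equiv Qu+\beta\pmod{z^l}$. Here $\beta$ is a vector polynomial of degree less than $k$, determined by $\theta$ and the data before $\tau$. Equivalently,
\begin{equation}\label{eq:fit}
Ww\equiv\Delta u+f\pmod{z^l},\qquad\Delta=G_\theta-G,\quad f=P^{-1}\beta-C(I-zA)^{-1}x_\tau .
\end{equation}
The coefficients of $\Delta$ and $f$ are polynomials in $\vartheta=(\theta,\beta,x_\tau)$, which has at most $\Gamma-3k$ real coordinates. Moreover, $\det(I-zA)P\Delta$ is a polynomial of degree at most $2k$, and $P(0)=I$. Hence
\begin{equation}\label{eq:ord}
\Delta\ne0\quad\Longrightarrow\quad\ord\Delta\le2k .
\end{equation}
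Below we apply Lemma~\ref{lem:null} to countably many fixed families of equations. By Assumption~\ref{as:input}, its conclusion holds for all of them almost surely. That conclusion covers every $\vartheta$ at once, so $\vartheta$ may depend on the inputs.

(a) Let $\tau$ be the first fitting time. By the Cayley--Hamilton theorem, some model \eqref{eq:arx} fits an attack-free block exactly, so the least-squares residual is zero. Also $Ww\equiv0\pmod{z^{\Gamma+L}}$. Therefore $\Delta u+f\equiv0\pmod{z^\Gamma}$.

If $\Delta\ne0$, then by \eqref{eq:ord} these triangular equations have rank at least $\Gamma-2k$ in $u$, contradicting Lemma~\ref{lem:null}. Thus $\Delta=0$ and $f\equiv0\pmod{z^\Gamma}$. Since $\det(I-zA)Pf$ is a polynomial of degree less than $2k\le\Gamma$, we get $f=0$. Now \eqref{eq:fit} holds with $l=\Gamma+L$, so $\theta$ is accepted.

(b) Let $\tau$ be the first test time. The conditioning fixes $u$ and $\vartheta$, and we assume $\Delta\ne0$. Let $\mathcal T$ be the set of patterns $(\xi_\tau,\dots,\xi_{\tau+L-1})$ on which $\theta$ is accepted. We may assume it is nonempty.

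By \eqref{eq:ord} and Definition~\ref{def:width}, some probe $N$ has $\nu:=\ord(N\Delta)\le3k$. Put $g=N(\Delta u+f)\bmod z^L$. By \eqref{eq:probe} and \eqref{eq:fit},
\begin{equation}\label{eq:real}
g\equiv\sum_{t<L:\ \xi_{\tau+t}=1}z^t\,[V_1\ \cdots\ V_h]\,Fw_{\tau+t}\pmod{z^L}\qquad\text{on every pattern in }\mathcal T .
\end{equation}
By Assumption~\ref{as:attack}, $w_{\tau+t}$ depends only on the pattern up to time $\tau+t$. Let $\mathcal V$ be the right $\DD$-span of $V_1,\dots,V_h$, and let $c$ be the codimension in Lemma~\ref{lem:kraft}. We claim that $c\le\Gamma$.

Substituting $v_\alpha=\sum_iV_ia_{\alpha,i}$ turns \eqref{eq:tree} into a linear system $Ma=M'g$, where $M$ and $M'$ have entries in $\DD$. Let the rows of $Y$ be a basis of the left kernel of $M$ over $\DD$. Then $\mathcal X(\mathcal T)=\ker(YM')$, so $YM'$ has rank $c$. Row reduction over $\DD$ gives a matrix $Y'$ with $c$ rows and $Y'M=0$, such that the last nonzero entries in the rows of $\Lambda=Y'M'$ equal $I_b$ and occur at distinct positions $t_1,\dots,t_c\in\{0,\dots,L-1\}$. We fix one such $\Lambda$ for each of the finitely many pairs of a probe and a set $\mathcal T$.

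Now read $M$, $M'$ and $Y'$ as real block matrices. The identity $Y'M=0$ remains true. Equation \eqref{eq:real} says that $Ma=M'g$ has a real solution, with $a_\alpha=Fw_{\tau+t}\in\R^{hb}$ and $g\in\R^{bL}$. Hence $\Lambda g=0$.

Let $Z\ne0$ be the coefficient of $z^\nu$ in $N\Delta$. If $t_i\ge\nu$, then the $i$th block of $\Lambda g$ is $Zu_{\tau+t_i-\nu}$, plus terms in earlier inputs, plus a term depending only on $\vartheta$. So $\Lambda g=0$ has rank at least $c-\nu\ge c-3k$ as a system in $u$. Lemma~\ref{lem:null} gives $c-3k\le\Gamma-3k$, as claimed.

Finally, $p/(1-p)=\gamma/h$ and $\gamma\le1$. The two parts of Lemma~\ref{lem:kraft} give
\[
\mathbb P(\mathcal T)=(1-p)^L\sum_{\xi\in\mathcal T}\gamma^{|\xi|}h^{-|\xi|}\le(1-p)^L\,\gamma^{(L-\Gamma)/h}\,2^\Gamma .\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:half}}

Since $\kappa\ge1$, there is a polynomial vector $w$ with $Ww=0$ and $w(0)\ne0$. After multiplying $w$ by $\det(I-zA)$, the series $z(I-zA)^{-1}Ew$ is a polynomial $\sum_{i=1}^d\zeta_iz^i$. With $\zeta_{d+1}=0$, we have
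\begin{equation}\label{eq:chain}
0\ne\zeta_1\in\im E,\qquad C\zeta_i=0,\qquad\zeta_{i+1}-A\zeta_i\in\im E\quad(1\le i\le d).
\end{equation}
Put $B^1=B^0+\zeta_1\mathsf e_1^T$. By observability, the two systems have different Markov parameters. At time $t$, write $f_j(x)=Ax+B^ju_t$ for $j\in\{0,1\}$.

\emph{A common process.} We maintain a pair of states $(a^0,a^1)$, an age $i\in\{1,\dots,d+1\}$ and a scalar $\lambda$, with $a^1-a^0=\lambda\zeta_i$. Initially $a^0=a^1=x_0$ and $i=d+1$. For each $\sigma\in\{0,1\}$ there are two moves.
\begin{itemize}
\item \emph{Restart from $\sigma$.} The new pair is $(f_0(a^\sigma),f_1(a^\sigma))$, with age $1$ and $\lambda=\mathsf e_1^Tu_t$.
\item \emph{Follow $\sigma$.} Replace $a^\sigma$ by $f_\sigma(a^\sigma)$, and choose the other state so that the difference is $\lambda\zeta_{i+1}$. The new age is $i+1$.
\end{itemize}
Let $\varepsilon_i=4^{-i}$, and define $\rho_i$ by
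\begin{equation}\label{eq:rho}
\varepsilon_i=\rho_i+(1-2\rho_i)\varepsilon_{i+1}.
\end{equation}
Then $\frac34\varepsilon_i\le\rho_i\le\varepsilon_i$. At age $i\le d$, each restart has probability $\rho_i$ and each follow move has probability $\frac12-\rho_i$. At age $d+1$ the two states coincide, and we restart from $0$.

\emph{Realization by system $j$.} The true state will be $a^\iota$ for a hidden index $\iota$. Define a joint law of the old index $\iota$, the move and the new index $\iota'$ as follows. Draw the move as above. Let $\iota'\ne j$ with probability $\varepsilon_{i'}$, where $i'$ is the new age. Set $\iota=\sigma$ for a restart from $\sigma$, and $\iota=\iota'$ for a follow move. By \eqref{eq:rho}, $\mathbb P(\iota\ne j)=\varepsilon_i$ when $i\le d$.

The attacker draws the move and $\iota'$ from this law conditioned on its current $\iota$. At age $d+1$ it ignores $\iota$. By induction, given all past moves, $\iota\ne j$ has probability $\varepsilon_i$ at every age $i\le d$. The moves therefore have the law specified above, whichever $j$ is true. Since $Ca^0=Ca^1$, the outputs depend only on $x_0$, the moves and the inputs. So the data have the same law for both systems.

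By \eqref{eq:chain}, the new true state always differs from $f_j(a^\iota)$ by an element of $\im E$. Call a transition \emph{silent} if it is a restart with $\iota'=j$, or if it follows $j$ with $\iota=j$. Silent transitions need no attack. We bound their conditional probability in each situation.
\begin{itemize}
\item At age $d+1$ it equals $3/4$.
\item At age $i\le d$ with $\iota\ne j$, it equals $\frac34\rho_i/\varepsilon_i\ge9/16$.
\item At age $i\le d$ with $\iota=j$, it equals
\[
\frac{\frac34\rho_i+(\frac12-\rho_i)(1-\varepsilon_{i+1})}{1-\varepsilon_i}=\frac12+\frac{\rho_i}{4(1-\varepsilon_i)} .
\]
\end{itemize}
All three are at least $1-p$ for $p=\frac12-\frac3{16}4^{-d}$. Each conditional transition law is thus a mixture of a law on silent transitions, with weight $1-p$, and another law, with weight $p$. Letting $\xi_t$ select the component gives an attacker obeying Assumption~\ref{as:attack}. Hence $p^*\le p<1/2$. \qed

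\subsection{Proof of Proposition~\ref{prop:clair}}

\emph{Coupling the attack times.} Let $M=se$ for a large integer $s$, and let $X$ be Binomial$(M,p)$. For $0\le j<s/2$, convexity of $l\mapsto\log(1+(M-s)/l)$ gives
\[
\frac{\mathbb P(X=s-j)}{\mathbb P(X=j)}=\prod_{l=j+1}^{s-j}\frac{p}{1-p}\Big(1+\frac{M-s}{l}\Big)\ge\Big[\frac p{1-p}\Big(1+\frac{2(e-1)s}{s+1}\Big)\Big]^{s-2j}.
\]
The bracket tends to $(2e-1)p/(1-p)>1$. Fix $s$ so that it is at least $1$.

Couple two copies $X^0,X^1$ of $X$ by giving mass $\mathbb P(X=j)$ to each of $(j,s-j)$ and $(s-j,j)$ for $j<s/2$, and placing the remaining mass on the diagonal. Then $X^0+X^1\ge s$. In a uniformly random ordering of $M$ times, give the first $X^0$ to system $0$ and the last $X^1$ to system $1$. Repeat this independently on consecutive intervals of length $M$. We obtain two sequences $\xi^0$ and $\xi^1$, each i.i.d.\ Bernoulli$(p)$, whose attack times together cover at least $s$ times in every interval. Keep the first $s$ such times in each interval, and list them as $\tau_0<\tau_1<\cdots$. Then $|\tau_j-je|<M$.

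\emph{Matching the outputs.} Take $n\ge2M+e$, take $A$ and $C$ from \eqref{eq:shift} with $r=1$, and let $E$ be generic. The $i$th entry of $W$ is $\sum_{l=1}^nE_{li}z^l$. Put $B^1=B^0+\mathsf e_n$, which adds $z^n$ to $G$. Given a horizon $T$, we seek $w$ supported on $\tau_0,\dots,\tau_{T-1}$ such that $Ww$ and $z^nu$ agree at the times $t=M+1,\dots,M+Te$.

This is a square linear system. Its entry in row $t$ and column $(j,i)$ is $E_{t-\tau_j,i}$, which is read as zero when $t-\tau_j\notin[1,n]$. To see that the determinant is a nonzero polynomial in $E$, substitute $E_{li}=\varepsilon^{(l-i/e)^2}$. Each nonzero term of the determinant becomes $\pm\varepsilon^{\sum(t-\tau_j-i/e)^2}$. The numbers $\tau_j+i/e$ increase strictly in the lexicographic order of $(j,i)$. By the rearrangement inequality, the exponent is uniquely minimized by matching $(j,i)$ with $t=M+je+i$. That term is present, because $1\le M+je+i-\tau_j\le n$. It dominates as $\varepsilon\to0$. The system is therefore solvable for generic $E$.

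The discrepancy at times $0,\dots,M$ is a polynomial of degree less than $n$. Every such polynomial has the form $C(I-zA)^{-1}x$, so it is removed by the choice of the two initial states. Set $w^0_t=w_t$ where $\xi^0_t=1$, and set $w_t^1=-w_t$ at the other times in the support of $w$. All other attacks are zero. Then $w^0-w^1=w$, and the outputs agree up to time $T$. Each attacker implements this by sampling the other sequence from its conditional law given its own. \qed

\end{document}
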